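# On bounding the penalty parameter of a safeguarded augmented Lagrangian method when some multiplier satisfies second-order sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty parameter of the augmented Lagrangian method ALGENCAN is known to stay bounded when the Lagrange multiplier is unique and satisfies the second-order sufficient condition (SOSC), or when the dual iterates are assumed to come close to a multiplier satisfying SOSC. We remove both requirements through a new choice of the multiplier estimates. The choice uses first derivatives only, keeps the penalty test unchanged, and accepts arbitrary stationary points of the subproblems, computed to a relative tolerance.

Suppose that the iterates converge to a feasible point $x^*$, or accumulate at it and come from a warm-started descent process. Suppose also that *some* multiplier of $x^*$ in the inner half of the safeguarding box satisfies SOSC. We prove that the penalty parameter is then bounded, from any initial multiplier, provided that $x^*$ is quasi-normal, or the data are analytic, or the dual sequence is bounded. The last two cases involve no constraint qualification. Among points satisfying the no-gap second-order condition, and up to the margin left in the box, no choice of estimates can work under a weaker condition on first and second derivatives. We also show that the classical update can fail even under quasi-normality with a unique quasinormal multiplier satisfying SOSC. This answers a question of Andreani, Schuverdt and Secchin.

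**Key words** Augmented Lagrangian method, penalty parameter, second-order sufficiency, quasi-normality, critical multipliers.

## 1 Introduction

Our object of study is the nonlinear program

$$\min_x f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X, \tag{P}$$

with twice continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$, and a nonempty convex polyhedron $X$, for instance a box or $\mathbb R^n$.

The main reason for preferring an augmented Lagrangian method to the external penalty method is that its penalty parameter need not go to infinity. For the safeguarded method ALGENCAN [1, 8], this advantage has been proved under much stronger hypotheses than the rest of the theory. Feasible limit points are KKT points, with bounded dual subsequences, under quasi-normality (QN) [2] and even under an error bound [3, 22]. Boundedness of the penalty parameter, in contrast, was obtained under linear independence of the active gradients and second-order conditions [1, 10], and later under uniqueness of the multiplier and the second-order sufficient condition (SOSC) [7].

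Fernández and Solodov [14] dispensed with constraint qualifications by assuming that the dual iterates start near a multiplier satisfying SOSC. The extensions to noncritical multipliers [19] and to composite problems [11, 16] are also local in the dual variable. This is a real restriction, because dual iterates tend to be attracted by critical multipliers, at which SOSC fails [20].

Andreani, Schuverdt and Secchin [4, Sections 5 and 7] proposed a way forward based on *quasinormal* multipliers, whose signs agree with constraint violations near the solution. They asked whether ALGENCAN produces only such multipliers when the penalty parameter diverges. They also suggested adjusting the dual sequence, so that uniqueness of the multiplier could be weakened to uniqueness of the quasinormal multiplier.

We show that, with a suitable adjustment, no kind of uniqueness is needed. Our results are the following.

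- We define a multiplier update that differs from the classical one only when the penalty parameter is increased or the safeguards are violated. It keeps the penalty parameter bounded as soon as *some* multiplier of the limit point, lying in the inner half of the safeguarding box, satisfies SOSC (Theorem 1). Subproblems are solved only to stationarity, with a relative tolerance. We assume primal convergence or a descent property of the inner solver, together with any one of QN, an error bound, analytic data, or boundedness of the dual sequence.
- Among points satisfying the no-gap second-order condition, the existence of a multiplier satisfying SOSC is the weakest hypothesis on derivatives of order at most two under which *any* update can have this property (Theorem 2).
- The question of [4] has a negative answer. The classical update can send the penalty parameter to infinity and converge to a multiplier that is not quasinormal, although QN holds and the only quasinormal multiplier satisfies SOSC (Example 1).

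The proof rests on two facts. First, near the solution and for large penalty parameters, a dual step does not increase the distance to a multiplier satisfying SOSC, however far away that multiplier is. Second, when the penalty test fails, the last two primal iterates reveal a direction that points towards it with a uniform margin.

Several ingredients have known relatives. The first fact is classical for convex problems [26], and the inequality behind it has the form of the weak Minty condition of [13]. Extra steps of vanishing, nonsummable length are used to obtain finite termination in convex feasibility problems [12]; see also [24]. The function maximized in our update is of the type used for multiplier estimates by Fletcher [15].

Section 2 describes the method and the new update. Section 3 studies the dual sequence, and Section 4 proves the main theorem and its sharpness. Section 5 concerns the classical update, Section 6 treats complementarity constraints, and Section 7 concludes.

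**Notation** The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The projection onto a closed convex set $D$ is $P_D$, and $T_X$, $N_X$ are the tangent and normal cones of $X$. We put

$$c=(h,g),\qquad Y=\mathbb R^m\times\mathbb R^p_+,\qquad S=\{0\}^m\times\mathbb R^p_+,\qquad L(x,y)=f(x)+\langle y,c(x)\rangle .$$

Derivatives are taken in $x$. The Jacobian of $c$ is $c'$, and $\nabla c$ is its transpose. Infeasibility is measured by $\operatorname{res}(x)=\min\{\|v\|\mid v\in c(x)+S\}$. The letter $C$ denotes positive constants, independent of the iteration, that may change from line to line.

## 2 The method and the multiplier update

### 2.1 Multipliers and second-order conditions

Fix a feasible point $x^*$ and write $f^*=f(x^*)$. Its multiplier set and critical cone are

$$M=\{y\in Y\mid \langle y,c(x^*)\rangle=0,\ -\nabla L(x^*,y)\in N_X(x^*)\},$$

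$$\mathcal C=\{u\in T_X(x^*)\mid \langle\nabla f(x^*),u\rangle\le0,\ h'(x^*)u=0,\ \langle\nabla g_j(x^*),u\rangle\le 0\text{ if }g_j(x^*)=0\}.$$

Since $X$ is polyhedral, every sufficiently small $u\in\mathcal C$ satisfies

$$x^*+u\in X,\qquad -\big(c(x^*)+c'(x^*)u\big)\in S. \tag{1}$$

**Definition 1.** *A multiplier $y\in M$ satisfies* SOSC *if $\langle u,\nabla^2L(x^*,y)u\rangle>0$ for all $u\in\mathcal C\setminus\{0\}$. The* no-gap condition *holds if for each $u\in\mathcal C\setminus\{0\}$ this inequality holds for some $y\in M$, which may depend on $u$.*

**Definition 2** (see [4, 6, 17]). *A vector $y\in Y$ has the* sign property *if there is a sequence $X\ni x^k\to x^*$ with $y_ic_i(x^k)>0$ whenever $y_i\neq0$. Elements of $M$ with this property are* quasinormal multipliers. QN *holds at $x^*$ if no nonzero $y\in Y$ with $-\nabla c(x^*)y\in N_X(x^*)$ has the sign property.*

The *error bound* holds at $x^*$ if every $x\in X$ near $x^*$ is within distance $C\operatorname{res}(x)$ of the feasible set.

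We shall work with the Taylor remainder

$$Q(x,z)=L(x,z)-L(x^*,z)-\langle\nabla L(x^*,z),x-x^*\rangle ,$$

which is affine in $z$. With $d=x-x^*\to0$, and uniformly for bounded $z$,

$$Q(x,z)=\tfrac12\langle d,\nabla^2L(x^*,z)d\rangle+o(\|d\|^2),\qquad |Q(x,z)-Q(x,z')|\le C\|z-z'\|\,\|d\|^2. \tag{2}$$

The definition of $M$ gives

$$f(x)+\langle w,v\rangle\ \ge\ L(x,w)\ \ge\ f^*+Q(x,w)\qquad(w\in M,\ x\in X,\ v\in c(x)+S). \tag{3}$$

The next growth estimate is standard [9].

**Lemma 1.** *Under the no-gap condition there are $\beta,C>0$ such that, for all $x\in X$ near $x^*$,*
$$f(x)\ge f^*+\beta\|x-x^*\|^2-C\operatorname{res}(x).$$

*Proof.* Otherwise there are $x^k=x^*+d^k\in X$ with $0\ne d^k\to0$ and $f(x^k)-f^*+k\operatorname{res}(x^k)<\|d^k\|^2/k$. Then $\operatorname{res}(x^k)=o(\|d^k\|)$, so a subsequence of $d^k/\|d^k\|$ converges to a unit vector $u\in\mathcal C$. Choose $w\in M$ with positive curvature along $u$. By (3), $f(x^k)-f^*+\|w\|\operatorname{res}(x^k)\ge Q(x^k,w)$. For large $k$ this contradicts (2). □

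We also use Hoffman's lemma [18]: the distance to the solution set of a consistent finite linear system is at most a constant times the residual.

### 2.2 The algorithm

Up to a term independent of $x$, the Powell–Hestenes–Rockafellar augmented Lagrangian is

$$L_\rho(x,\bar y)=\min_{v\in c(x)+S}\Big\{f(x)+\langle\bar y,v\rangle+\frac\rho2\|v\|^2\Big\}. \tag{4}$$

The estimates $\bar y$ are kept in a box $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, with $\lambda_{\min}<0<\lambda_{\max}$ and $\mu_{\max}>0$. At iteration $k$ we write

$$y^k=P_Y\big(\bar y^k+\rho_kc(x^k)\big),\qquad v^k=(y^k-\bar y^k)/\rho_k. \tag{5}$$

The vector $v^k$ attains the minimum in (4) and is the usual measure of infeasibility and complementarity. Moreover, $\nabla L_{\rho_k}(x^k,\bar y^k)=\nabla L(x^k,y^k)$.

**Algorithm 1** (ALGENCAN). Take $\gamma>1$, $\tau\in(0,1)$, $\kappa>0$, $\rho_1>0$, $\bar y^1\in B$ and positive $\varepsilon_k\to0$. For $k=1,2,\dots$:

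*Step 1.* Find $x^k\in X$ such that
$$\operatorname{dist}\big(-\nabla L_{\rho_k}(x^k,\bar y^k),N_X(x^k)\big)\le\min\{\varepsilon_k,\kappa\|v^k\|\}.$$

*Step 2.* If $k>1$ and $\|v^k\|_\infty\le\tau\|v^{k-1}\|_\infty$, set $\rho_{k+1}=\rho_k$. Otherwise call the iteration *unsuccessful* and set $\rho_{k+1}=\gamma\rho_k$.

*Step 3.* Choose $\bar y^{k+1}\in B$.

A relative tolerance of this kind is used in the penalty analysis of [1], with a null sequence in place of $\kappa$. If an inner solver drives its stationarity residual to zero without ever meeting the tolerance, its accumulation points are KKT points of (P). We therefore consider infinite runs.

The *classical update* takes $\bar y^{k+1}=y^k$ whenever $y^k\in B$. To define ours, let

$$W_\theta(x,z)=\min_{x'\in X}\Big\{L(x,z)+\langle\nabla L(x,z),x'-x\rangle+\frac1{2\theta}\|x'-x\|^2\Big\}. \tag{6}$$

This function is concave in $z$. For $X=\mathbb R^n$ it is the quadratic $L(x,z)-\frac\theta2\|\nabla L(x,z)\|^2$.

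**Update W** (for Step 3). Call iteration $k$ a *correction* if $k>1$, it is unsuccessful, and iteration $k-1$ was not a correction.

1. If $k$ is not a correction, put $\delta_k=0$ and $z^k=y^k$.
2. If $k$ is the $\ell$-th correction, put $\delta_k=\ell^{-1/2}$ and $\theta_k=\rho_k^{-1/2}$, and let $z^k$ solve
$$\max_z\ \phi_k(z):=W_{\theta_k}(x^{k-1},z)+W_{\theta_k}(x^k,z)\quad\text{subject to}\quad z\in Y,\ \ \|z-y^k\|\le\delta_k. \tag{7}$$
3. Set $\bar y^{k+1}=z^k$ if $z^k\in B$, and $\bar y^{k+1}=P_{B/2}(z^k)$ otherwise.

Problem (7) is convex and uses only function values and gradients at $x^{k-1}$ and $x^k$. Since $\bar y^{k+1}\in B$, the global convergence theory of ALGENCAN remains applicable.

Put $b=\frac12\min\{-\lambda_{\min},\lambda_{\max},\mu_{\max}\}$. Every point of $Y\setminus B$ is at distance more than $b$ from $B/2$. Hence

$$\|\bar y^{k+1}-w\|^2\le\|z^k-w\|^2-b^2\qquad\text{if } w\in B/2\text{ and }\bar y^{k+1}\ne z^k. \tag{8}$$

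Any factor in $(0,1)$ could replace $1/2$, with a corresponding change of $b$.

## 3 Properties of the dual sequence

The results of this section hold for any choice in Step 3.

### 3.1 A one-sided monotonicity inequality

Call a triple $(x,y,v)$ *admissible* if

$$x\in X,\quad y\in Y,\quad v-c(x)\in S,\quad\langle y,v-c(x)\rangle=0,\quad \operatorname{dist}\big(-\nabla L(x,y),N_X(x)\big)\le\kappa\|v\|.$$

Every $(x^k,y^k,v^k)$ is admissible. If admissible triples converge to $(x^*,y,0)$, then $y\in M$.

In the next lemma $y$ is not assumed to be near $y^*$.

**Lemma 2.** *Let $y^*\in M$ satisfy SOSC and let $K>0$. There are $\epsilon,\alpha,C>0$ with the following property. For every admissible triple with $\|y\|\le K$ and $t:=\|x-x^*\|+\|v\|\le\epsilon$, there is $\hat y\in M$ such that*

*(a) $\|y-\hat y\|\le Ct$, and $\langle w-\hat y,v\rangle\ge Q(x,w)-Q(x,\hat y)$ for all $w\in M$;*

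*(b) $\operatorname{dist}(x-x^*,\mathcal C)\le C(\|v\|+t^2)$;*

*(c) $Q(x,y^*)-Q(x,\hat y)\ge2\alpha t^2-C\|v\|^2$;*

*(d) $\langle y^*-y,v\rangle\ge\alpha t^2-C\|v\|^2$.*

*Proof.* Write $d=x-x^*$, $s=v-c(x)$, $N=N_X(x)$, and
$$Y_s=\{z\in Y\mid z_i=0\text{ whenever }s_i>0\}.$$
Then $y\in Y_s$. For small $t$, the constraints inactive at $x^*$ have $s_i>0$, so $Y_s$ is orthogonal to both $s$ and $c(x^*)$. Also, every inequality defining $X$ that is active at $x$ is active at $x^*$. Thus $N\subset N_X(x^*)$ and $N\perp d$.

(a) By admissibility, there is $\nu\in N$ with $\|\nabla L(x^*,y)+\nu\|\le Ct$. The set $\{\nabla L(x^*,z)+\nu'\mid z\in Y_s,\ \nu'\in N\}$ is a polyhedron, hence closed, and only finitely many pairs $(Y_s,N)$ occur. For small $t$ this set therefore contains $0$. Hoffman's lemma gives $\hat y\in Y_s$ with $-\nabla L(x^*,\hat y)\in N$ and $\|y-\hat y\|\le Ct$.

It follows that $\hat y\in M$ and $\langle\nabla L(x^*,\hat y),d\rangle=0$. Both inequalities in (3) are then equalities for $w=\hat y$. Subtracting them from (3) proves (a).

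(b) We have $d\in T_X(x^*)$. Taylor expansion gives $\|h'(x^*)d\|\le\|v\|+Ct^2$, and $\langle\nabla g_j(x^*),d\rangle\le\|v\|+Ct^2$ for active $j$. Moreover,
$$\langle\nabla f(x^*),d\rangle=-\langle\hat y,c'(x^*)d\rangle=-\langle\hat y,v\rangle+O(t^2).$$
Hoffman's lemma applied to $\mathcal C$ yields (b).

(c) By (2), Taylor expansion of $\nabla L$, and $\langle\nabla L(x^*,\hat y),d\rangle=0$,
$$2Q(x,\hat y)=\langle\nabla L(x,\hat y),d\rangle+o(t^2)=\langle\nabla L(x,y),d\rangle-\langle y-\hat y,c'(x)d\rangle+o(t^2).$$
Since $N\perp d$, we have $|\langle\nabla L(x,y),d\rangle|\le\kappa t\|v\|$. Next, $c'(x)d=v-s-c(x^*)+O(t^2)$, and $y-\hat y$ is orthogonal to $s$ and $c(x^*)$. Therefore
$$|Q(x,\hat y)|\le Ct\|v\|+o(t^2).$$

Choose $\alpha>0$ such that $\langle u,\nabla^2L(x^*,y^*)u\rangle\ge8\alpha\|u\|^2$ on $\mathcal C$. Apply this to $u=P_{\mathcal C}(d)$, and use (b), (2) and $\|d\|^2\ge t^2-2t\|v\|$. This gives
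$$Q(x,y^*)\ge4\alpha t^2-Ct\|v\|+o(t^2).$$
The $o(t^2)$ terms are uniform over the triples considered. Since $Ct\|v\|\le\alpha t^2+C^2\|v\|^2/(4\alpha)$, item (c) follows for small $\epsilon$.

(d) By (a) and (c), $\langle y^*-y,v\rangle\ge2\alpha t^2-C\|v\|^2-Ct\|v\|$. The same bound on $Ct\|v\|$ finishes the proof. □

### 3.2 Local boundedness

The cases of QN and of the error bound in the next lemma are known [2, 3, 22]; we include their short proofs for our setting.

For analytic data we use the curve selection lemma [23]. It states that if a set $Z$ is described near a point $a\in\operatorname{cl}Z$ by finitely many analytic equations and inequalities, then there is a real analytic curve that equals $a$ at $\xi=0$ and lies in $Z$ for small $\xi>0$.

**Lemma 3.** *Suppose that QN or the error bound holds at $x^*$, or that $f$ and $c$ are analytic near $x^*$ and the no-gap condition holds. Then, for any run, there are $K>0$ and a neighbourhood $U$ of $x^*$ such that $x^k\in U$ implies $\|y^k\|\le K$.*

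*Proof.* Otherwise, along a subsequence, $x^k\to x^*$, $\|y^k\|\to\infty$ and $u^k:=y^k/\|y^k\|\to u^*$. By (5), $\rho_k\to\infty$ and $v^k\to0$. Since $\bar y^k$ is bounded, $v^k/\|v^k\|\to u^*$ as well.

*Quasi-normality.* Dividing the condition in Step 1 by $\|y^k\|$ gives $-\nabla c(x^*)u^*\in N_X(x^*)$. If $u^*_i\neq0$, then $|y_i^k|\to\infty$, and (5) gives $u_i^*c_i(x^k)>0$ for large $k$. This contradicts QN.

*Error bound.* Take feasible points $\tilde x^k$ with $\|x^k-\tilde x^k\|\le C\|v^k\|$. Then
$$\langle y^k,v^k\rangle\le\langle y^k,c(x^k)-c(\tilde x^k)\rangle=\langle\nabla L(x^k,y^k)-\nabla f(x^k),x^k-\tilde x^k\rangle+o(\|y^k\|\|v^k\|).$$
By Step 1 and the convexity of $X$, the last inner product is at most $C\|v^k\|$. Dividing by $\|y^k\|\|v^k\|$ and taking limits gives $1\le0$.

*Analytic data.* We may assume that all $x^k$ lie in the relative interior of one face $E$ of $X$. Let $P$ be the orthogonal projector onto the subspace parallel to $E$. It annihilates $N_X(x^k)$. Let $Z$ consist of the $(x,v,u,e)$ such that
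$$x\in E,\quad u\in Y,\quad e>0,\quad v-c(x)\in S,\quad\langle u,v-c(x)\rangle=0,$$
$$\langle u,v\rangle>\tfrac12\|v\|,\qquad\|P(e\nabla f(x)+\nabla c(x)u)\|\le\kappa e\|v\|.$$
After squaring, these are analytic conditions. For large $k$, the set $Z$ contains $(x^k,v^k,u^k,1/\|y^k\|)$. Hence there is an analytic curve $(x,v,u,e)(\xi)$ that starts at $(x^*,0,u^*,0)$ and lies in $Z$ for small $\xi>0$.

Along it put $s=v-c(x)$. Each product $u_is_i$ vanishes identically, so one of its analytic factors does. Thus $\langle u,\dot s\rangle=0$. Since $P\dot x=\dot x$,
$$\frac{d}{d\xi}f(x)=\frac{\langle e\nabla f(x)+\nabla c(x)u,\dot x\rangle-\langle u,\dot v\rangle}{e}\le\kappa\|v\|\|\dot x\|-\frac{\langle u,\dot v\rangle}{e}.$$

Write $v(\xi)=\xi^ja+O(\xi^{j+1})$, with $j\ge1$ and $a\ne0$. Then $\langle u^*,a\rangle\ge\|a\|/2$, and $\langle u,\dot v\rangle=j\xi^{j-1}(\langle u^*,a\rangle+O(\xi))$. As $e(\xi)\to0$, integration gives $(f(x(\xi))-f^*)/\xi^j\to-\infty$. But $\operatorname{res}(x(\xi))\le\|v(\xi)\|=O(\xi^j)$, which contradicts Lemma 1. □

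### 3.3 Unsuccessful iterations

Fix $y^*\in M$ satisfying SOSC and $K>0$, and take $\epsilon$ from Lemma 2. Call iteration $k$ *local* if $\|x^k-x^*\|\le\epsilon/2$ and $\|y^k\|\le K$.

A local iteration has $\|v^k\|\le C/\rho_k$ by (5). So Lemma 2 applies to it once $\rho_k$ is large, and provides a multiplier $\hat y^k$. We write
$$t_k=\|x^k-x^*\|+\|v^k\|,\qquad T_k=(t_{k-1}^2+t_k^2)^{1/2},\qquad\theta_k=\rho_k^{-1/2}.$$

**Lemma 4.** *There are $\bar\rho,C>0$ such that every local iteration $k$ with $\rho_k\ge\bar\rho$ satisfies $t_k\le C\theta_k$ and*
$$\|y^k-y^*\|^2\le\|\bar y^k-y^*\|^2-\tfrac12\|y^k-\bar y^k\|^2. \tag{9}$$
*If, in addition, $k$ is unsuccessful, $k-1$ is local and $\bar y^k=y^{k-1}$, then*
$$0<T_k\le C\theta_k,\qquad\|v^i\|+\operatorname{dist}(x^i-x^*,\mathcal C)\le C\theta_kT_k\quad(i=k-1,k). \tag{10}$$

*Proof.* Take $\bar\rho$ so large that Lemma 2 applies to all local iterations with penalty parameter at least $\bar\rho/\gamma$. By Lemma 2(d), $t_k^2\le C\|v^k\|\le C/\rho_k$. The same item gives
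$$\|\bar y^k-y^*\|^2-\|y^k-y^*\|^2=\rho_k^2\|v^k\|^2+2\rho_k\langle y^*-y^k,v^k\rangle\ge(\rho_k^2-2C\rho_k)\|v^k\|^2.$$
This proves (9) for large $\bar\rho$.

Now assume the additional hypotheses. Since $\rho_{k-1}\ge\rho_k/\gamma$, we have $T_k\le C\theta_k$. Failure of the test in Step 2 implies $v^k\ne0$, so $T_k>0$. It also implies $\|v^{k-1}\|\le C\|v^k\|$.

Use Lemma 2(a) at both iterations, taking $w=\hat y^{k-1}$ at iteration $k$. Together with (2), it yields
$$\begin{aligned}\rho_k\|v^k\|^2=\langle y^k-y^{k-1},v^k\rangle&\le\langle\hat y^k-\hat y^{k-1},v^k\rangle+CT_k^2\\&\le Q(x^k,\hat y^k)-Q(x^k,\hat y^{k-1})+CT_k^2\le CT_k^2.\end{aligned}$$
Hence $\|v^i\|\le C\theta_kT_k$ for $i=k-1,k$. Finally, $t_i^2\le T_k^2\le C\theta_kT_k$, and Lemma 2(b) completes (10). □

## 4 Boundedness of the penalty parameter

### 4.1 The main theorem

The next lemma shows that a correction of length $\delta_k$ gains an amount of order $\delta_k$ in squared distance to $y^*$, even though the method knows neither $x^*$ nor $y^*$.

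**Lemma 5.** *Let Step 3 use Update W, let $y^*\in M\cap B/2$ satisfy SOSC, and fix $K>0$. There are $\ell_0$ and $r>0$ such that*
$$\|z^k-y^*\|^2\le\|z^{k-1}-y^*\|^2-r\delta_k \tag{11}$$
*whenever $k-1$ and $k$ are local and at least $\ell_0$ corrections precede iteration $k$.*

*Proof.* After $\ell$ corrections the penalty parameter is at least $\gamma^\ell\rho_1$. By enlarging $\ell_0$ we may therefore assume that $\rho_k\ge\bar\rho$ and that, if $k$ is a correction, both $\delta_k$ and $\theta_k/\delta_k$ are as small as required.

If $k$ is not a correction, (11) follows from (8) and (9). Let $k$ be a correction, so that $z^{k-1}=y^{k-1}$. We drop the index from $\delta_k,\theta_k,T_k,\phi_k$. We distinguish two cases by means of a constant $\eta>0$, to be fixed in the first one.

*Case 1: $\bar y^k=y^{k-1}$ and $\|y^k-y^{k-1}\|<\eta$.* Here (10) holds. We compare $\phi$ with the affine function
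$$A(z)=2f^*+Q(x^{k-1},z)+Q(x^k,z),$$
whose Lipschitz constant is at most $CT^2$ by (2). All dual vectors below lie in a fixed bounded set.

For $x\in\{x^{k-1},x^k\}$ and $x'\in X$, the definition of $Q$ gives
$$L(x,z)+\langle\nabla L(x,z),x'-x\rangle=\Lambda(x',z)+Q(x,z)+\langle\nabla L(x,z)-\nabla L(x^*,z),x'-x\rangle,$$
where $\Lambda(x',z)=L(x^*,z)+\langle\nabla L(x^*,z),x'-x^*\rangle$. The last term of the identity is at most $CT\|x'-x\|$ in absolute value.

If $z\in M$, then $\Lambda(x',z)\ge f^*$ for every $x'\in X$. Minimizing in (6), we get
$$\phi(z)\ge A(z)-C\theta T^2\qquad(z\in M). \tag{12}$$

If $z\in Y$, take $x'=x^*+P_{\mathcal C}(x-x^*)$. By (1), $x'\in X$ and $\Lambda(x',z)\le f^*$. By (10), $\|x'-x\|\le C\theta T$. Inserting this point in (6), we get
$$\phi(z)\le A(z)+C\theta T^2\qquad(z\in Y). \tag{13}$$

Put $w=\hat y^k$. Lemma 2(a) and (10) give $\|w-y^k\|\le C\theta$ and $\|w-\hat y^{k-1}\|\le\eta+C\theta$. Adding Lemma 2(c) for the two iterations, and using (2) and (10),
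$$A(y^*)-A(w)\ge(2\alpha-C\theta-C\eta)T^2.$$
The constant here does not depend on $\eta$. Fix $\eta$ so that $C\eta\le\alpha/2$. Then, for small $\theta$,
$$A(y^*)-A(w)\ge\alpha T^2. \tag{14}$$

For $\sigma\in[0,1]$, the point $w_\sigma=w+\sigma(y^*-w)$ belongs to $M$. Also $\|z^k-w\|\le\delta+C\theta$ and $\theta\le\delta$. Thus (12)–(14) give a constant $C_1>0$ such that
$$\phi(w_\sigma)-\phi(z^k)\ge(\sigma\alpha-C_1\delta)T^2.$$
Take $\sigma=2C_1\delta/\alpha$, which is at most $1$ for small $\delta$. Since $T>0$, we obtain $\phi(w_\sigma)>\phi(z^k)$.

By concavity, every point of the segment $(z^k,w_\sigma]\subset Y$ has a larger value of $\phi$ than $z^k$. All these points must lie outside the ball in (7). Consequently,
$$\|z^k-y^k\|=\delta,\qquad\langle z^k-y^k,w_\sigma-z^k\rangle\ge0.$$
For the unit vector $e=(z^k-y^k)/\delta$, this gives
$$\delta\le\langle e,w_\sigma-y^k\rangle\le\|w-y^k\|+\sigma\langle e,y^*-y^k\rangle.$$

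We may assume $\|w-y^k\|\le\delta/2$. Then $\langle e,y^*-y^k\rangle\ge r:=\alpha/(4C_1)$. For $\delta\le r$ we conclude that
$$\|z^k-y^*\|^2\le\|y^k-y^*\|^2-2r\delta+\delta^2\le\|y^k-y^*\|^2-r\delta.$$
Together with (9), this is (11).

*Case 2: $\bar y^k\neq y^{k-1}$ or $\|y^k-y^{k-1}\|\ge\eta$.* By (8) and (9),
$$\|y^k-y^*\|^2\le\|z^{k-1}-y^*\|^2-\min\{b^2,\eta^2/2\}.$$
On the other hand, $\|z^k-y^*\|^2\le\|y^k-y^*\|^2+C\delta$. So (11) holds for small $\delta$. □

The hypotheses of the main theorem are the following.

**H1.** $x^*$ is a feasible accumulation point of $\{x^k\}$, and some $y^*\in M\cap B/2$ satisfies SOSC.

**H2.** Either $x^k\to x^*$, or for all large $k$ the points $x^{k-1}$ and $x^k$ lie in the same connected component of
$$\{x\in X\mid L_{\rho_k}(x,\bar y^k)\le L_{\rho_k}(x^{k-1},\bar y^k)\}.$$

**H3.** At least one of the following holds: QN at $x^*$; the error bound at $x^*$; analyticity of $f$ and $c$ near $x^*$; boundedness of $\{y^k\}$.

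The second alternative in H2 covers an inner solver that starts at the previous iterate and follows a path along which the augmented Lagrangian does not increase.

**Theorem 1.** *Run Algorithm 1 with Update W, from any $\bar y^1\in B$ and $\rho_1>0$, and assume H1–H3. Then $\{\rho_k\}$ is bounded. Moreover:*

1. *for all large $k$, $\bar y^{k+1}=y^k$ and $\|v^k\|_\infty\le\tau\|v^{k-1}\|_\infty$;*
2. *$\|y^k-y^\infty\|=O(\tau^k)$ for some $y^\infty\in M$;*
3. *if $x^k\to x^*$, then $\|x^k-x^*\|=O(\tau^{k/2})$.*

*Proof.* Suppose that $\rho_k\to\infty$. SOSC implies the no-gap condition. By H3 and Lemma 3, we can choose $K$ and then a closed ball $U$ of radius $R>0$ about $x^*$ such that Lemma 1 holds on $X\cap U$ and every iteration with $x^k\in U$ is local.

We claim that $x^k\in U$ for all large $k$. Only the second alternative in H2 needs an argument. Lemma 1 and (4) give
$$L_\rho(x,\bar y)\ge f^*+\beta\|x-x^*\|^2-C/\rho\qquad(x\in X\cap U,\ \bar y\in B). \tag{15}$$
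If $k$ is large and $x^k\in U$, then $\|v^k\|\le C/\rho_k$ and $t_k\le C\theta_k$ by Lemma 4. Therefore
$$L_{\rho_{k+1}}(x^k,\bar y^{k+1})\le f(x^k)+\langle\bar y^{k+1},v^k\rangle+\frac{\gamma\rho_k}2\|v^k\|^2\le f^*+C\theta_k.$$
For large $k$, this is smaller than the lower bound $f^*+\beta R^2-C/\rho_{k+1}$ that (15) gives on the boundary of $U$. The level set in H2 for iteration $k+1$ then misses that boundary, so $x^{k+1}\in U$. Since $x^*$ is an accumulation point, the claim follows by induction.

Each unsuccessful iteration $k>1$ is a correction or immediately follows one. So there are infinitely many corrections, and $\sum_k\delta_k=\sum_\ell\ell^{-1/2}=\infty$. But (11) holds for all large $k$ and implies $\sum_k\delta_k<\infty$. This contradiction proves that $\{\rho_k\}$ is bounded.

All late iterations thus pass the test in Step 2. Hence $z^k=y^k$ for large $k$, and $\|y^k-\bar y^k\|=\rho_k\|v^k\|=O(\tau^k)$. Suppose the projection onto $B/2$ is used at an iteration $k$ so late that, in addition, $\sum_{i>k}\rho_i\|v^i\|<b$. Then all subsequent $y^i$ are points of $Y$ within distance $b$ of $B/2$, and so lie in $B$. The projection is therefore used only finitely often, which proves item 1.

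Now $\|y^k-y^{k-1}\|=O(\tau^k)$, so $\{y^k\}$ converges at the stated rate. Its limit belongs to $M$, because $v^k\to0$ and $x^*$ is an accumulation point. Finally, if $x^k\to x^*$, Lemma 2(d) gives $t_k^2\le C\|v^k\|$, which proves item 3. □

**Corollary 1.** *Suppose that Algorithm 1 with Update W converges to a feasible point at which QN holds. If one quasinormal multiplier in $B/2$ satisfies SOSC, then $\{\rho_k\}$ is bounded, whether or not the quasinormal multiplier is unique.*

**Remark 1.** The constants $\ell_0$ and $r$ depend only on the problem, $x^*$, $y^*$, $K$ and the parameters of the method. Suppose that all iterations from $k_0$ on are local, and that $\ell_1\ge\ell_0$ corrections have been made up to and including $k_0$. Summing (11) shows that the total number $\ell_2$ of corrections satisfies
$$\sqrt{\ell_2+1}\le\sqrt{\ell_1+1}+\frac{\|z^{k_0}-y^*\|^2}{2r}.$$
The penalty parameter is increased at most $2\ell_2+1$ times.

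### 4.2 Sharpness of the second-order hypothesis

The no-gap condition can hold when no single multiplier satisfies SOSC, and Anitescu [5] observed that this is an obstacle for augmented Lagrangians. The next result shows that no choice in Step 3 overcomes it. The argument uses the classical connection between exact augmented Lagrangians and second-order conditions [25].

**Theorem 2.** *Let $x^*$ be a KKT point at which the no-gap condition holds, and suppose that no multiplier in $B$ satisfies SOSC. There is a problem (P) with the same $X$, and with the same function values, gradients and Hessians at $x^*$, that has the following property.*

*For every sufficiently large $\rho_1$, and whatever choices are made in Step 3, Step 1 can be carried out with exact local minimizers so that $x^k\to x^*$, $\{y^k\}$ is bounded, and $\rho_k\to\infty$.*

*Proof.* Replace $f$ and $c$ by their second-order Taylor polynomials at $x^*$, and subtract $\|x-x^*\|^3$ from the objective. The new data are $C^2$ and still satisfy the no-gap condition. Let $U$ be a closed ball about $x^*$ on which Lemma 1 holds for them.

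Let $x^k$ minimize $L_{\rho_k}(\cdot,\bar y^k)$ over $X\cap U$. Taking $v=0$ in (4) shows that $L_{\rho_k}(x^*,\bar y^k)\le f^*$. Lemma 1 then gives
$$\beta\|x^k-x^*\|^2+\frac{\rho_k}2\|v^k\|^2\le C\|v^k\|.$$
Thus $\rho_k\|v^k\|$ is bounded, and so is $\{y^k\}$. Also $\|x^k-x^*\|^2\le C/\rho_1$, so $x^k$ is interior to $U$ for large $\rho_1$ and satisfies Step 1 exactly. Whether or not $\{\rho_k\}$ is bounded, $v^k\to0$, and hence $x^k\to x^*$.

Suppose that $\rho_k=\rho$ for all large $k$, and let $\bar y\in B$ be an accumulation point of $\{\bar y^k\}$. Since $y^k-\bar y^k\to0$, we have $\bar y\in M$. The minimum values of the subproblems tend to $f^*$, so
$$L_\rho(x,\bar y)\ge f^*\qquad(x\in X\cap U).$$

As $\bar y$ violates SOSC, there is a unit vector $u\in\mathcal C$ with $\langle u,\nabla^2L(x^*,\bar y)u\rangle\le0$. Let $x=x^*+\xi u$ with small $\xi>0$. By (1), $x\in X$, and $v=c(x)-c(x^*)-\xi c'(x^*)u$ belongs to $c(x)+S$. Inserting $v$ in (4),
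$$L_\rho(x,\bar y)\le f^*+\frac{\xi^2}2\langle u,\nabla^2L(x^*,\bar y)u\rangle-\xi^3+O(\xi^4)<f^*,$$
a contradiction. □

## 5 On the classical update and quasinormal multipliers

The lemmas of Section 3 also describe what happens when the classical update fails. The following statement is close to the local theory of [14], but places no localization condition on the subproblem solutions beyond their convergence.

**Theorem 3.** *Suppose that $x^k$ converges to a feasible $x^*$, that $\bar y^{k+1}=y^k$ for all large $k$, and that $\rho_k\to\infty$. Then every accumulation point of $\{y^k\}$ is a multiplier that violates SOSC.*

*Proof.* The sequence $\{y^k\}$ is bounded, so $v^k\to0$ and its accumulation points lie in $M$. Suppose that one of them, $y^*$, satisfies SOSC. By (9), $y^k\to y^*$, and hence $\hat y^k\to y^*$. Lemma 2(c) and (2) give
$$2\alpha t_k^2-C\|v^k\|^2\le C\|y^*-\hat y^k\|\,t_k^2.$$
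So $t_k\le C\|v^k\|$ for large $k$. At late unsuccessful iterations, (10) now yields $0<T_k\le C\theta_kT_k$, which is impossible. □

Thus, under these hypotheses, if every quasinormal multiplier satisfies SOSC, then *no* dual accumulation point is quasinormal. The next example shows that such runs exist. It answers the question of [4, Section 5].

**Example 1.** Consider
$$\min\ 2x_1^2+\tfrac43x_1^3\quad\text{subject to}\quad x_2-x_1^2\le0,\quad-x_2-x_1^2\le0,$$
with $X=\mathbb R^2$ and $x^*=0$. Here $M=\{(a,a)\mid a\ge0\}$. The two constraints are never violated together, so QN holds and $0$ is the only quasinormal multiplier. The multiplier $(a,a)$ satisfies SOSC exactly when $a<1$.

Use the classical update from $\bar y^1=(1+\xi_0)(1,1)\in B$, with $\xi_0>0$. Define $\xi_k>0$ by
$$\xi_k+\rho_k\xi_k^2=\xi_{k-1}.$$
Inductively, $x^k=(\xi_k,0)$ gives $y^k=(1+\xi_k)(1,1)\in B$ and $\nabla L(x^k,y^k)=0$. The Hessian of the augmented Lagrangian at $x^k$ is $\operatorname{diag}(4\xi_k+8\rho_k\xi_k^2,\,2\rho_k)$, so $x^k$ is a strict local minimizer of the subproblem.

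We have $\xi_k\downarrow0$ and $\|v^k\|_\infty=\xi_k^2$. If $\{\rho_k\}$ were bounded, then $\xi_{k-1}/\xi_k=1+\rho_k\xi_k\to1$, and all late iterations would be unsuccessful, a contradiction. Hence $\rho_k\to\infty$ for every choice of $\tau$, $\gamma$ and $\rho_1$. The dual limit $(1,1)$ is not quasinormal.

The classical update can also fail when it starts at zero and the subproblems are solved globally.

**Example 2.** Given $\tau$, choose $\psi\in(0,\pi/4)$ with $q:=\cos2\psi>\tau$. Put $a_1=(\cos\psi,\sin\psi)$ and $a_2=(-\cos\psi,\sin\psi)$. Consider
$$\min\ -\tfrac12x_1^2\quad\text{subject to}\quad\tfrac12(x_1^2a_1+x_2^2a_2)=0,\quad x_1x_2=0,$$
with $X=\mathbb R^2$, $x^*=0$ and a large box $B$. For $y=(w,0)$ with $w\in\mathbb R^2$, the Hessian of the Lagrangian is $\operatorname{diag}(p_1,p_2)$, where $p_1=\langle a_1,w\rangle-1$ and $p_2=\langle a_2,w\rangle$. So SOSC holds for $w=(0,2/\sin\psi)$.

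In the variables $u_i=x_i^2/2\ge0$,
$$L_\rho(x,y)=p_1u_1+p_2u_2+\frac\rho2\big(u_1^2+u_2^2+(4-2q)u_1u_2\big).$$
If $(p_1,p_2)=(-s,0)$ with $s>0$, the global minimum is at $u=(s/\rho,0)$, and the classical update changes $(p_1,p_2)$ to $(0,-qs)$. The same holds with the indices exchanged.

Starting from $\bar y^1=0$, we get $x^k\to0$, $\|y^k\|\le1/(1-q)$ and $\|v^k\|_\infty=q^{k-1}\cos\psi/\rho_k$. The test fails whenever $\rho_k=\rho_{k-1}$, so $\rho_k\to\infty$.

Both examples have polynomial data. By Theorem 1, every run with Update W that converges to the origin has a bounded penalty parameter.

## 6 Mathematical programs with complementarity constraints

The analytic alternative in H3 is useful when standard constraint qualifications fail for structural reasons. Add to (P) the constraints

$$G(x)\ge0,\qquad H(x)\ge0,\qquad G_i(x)H_i(x)=0\quad\text{for all }i, \tag{MPCC}$$

and apply Algorithm 1 to the result as an ordinary nonlinear program, as in [21]. Let $\mathcal C$ now denote the critical cone of this larger program.

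**Definition 3** (see [27]). *A feasible point $x^*$ is* strongly stationary *if there are $y\in Y$ and vectors $\nu^G,\nu^H$ such that $\mathcal L(x)=L(x,y)-\langle\nu^G,G(x)\rangle-\langle\nu^H,H(x)\rangle$ satisfies $-\nabla\mathcal L(x^*)\in N_X(x^*)$, and*
$$\langle y,c(x^*)\rangle=0,\qquad\nu_i^GG_i(x^*)=\nu_i^HH_i(x^*)=0,\qquad\nu_i^G,\nu_i^H\ge0\ \text{ if }G_i(x^*)=H_i(x^*)=0.$$
*These multipliers satisfy* MPCC-SOSC *if $\langle u,\nabla^2\mathcal L(x^*)u\rangle>0$ for every nonzero $u\in\mathcal C$ such that $\langle\nabla G_i(x^*),u\rangle\langle\nabla H_i(x^*),u\rangle=0$ for all $i$.*

**Corollary 2.** *Let $x^*$ be strongly stationary, with some multipliers satisfying MPCC-SOSC, and let the data be analytic near $x^*$. If $B$ is large enough, then every run of Algorithm 1 with Update W that accumulates at $x^*$ and satisfies H2 has a bounded penalty parameter.*

*Proof.* We use the familiar construction of ordinary multipliers from strong stationarity. Assign the multipliers $\nu_i^G+\xi H_i(x^*)$, $\nu_i^H+\xi G_i(x^*)$ and $\xi$ to the constraints $-G_i\le0$, $-H_i\le0$ and $G_iH_i=0$, respectively. For large $\xi$ they have the correct signs and satisfy complementarity. The resulting Lagrangian is
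$$\mathcal L(x)+\xi\sum_i\big(G_i(x)-G_i(x^*)\big)\big(H_i(x)-H_i(x^*)\big).$$
It has the same gradient as $\mathcal L$ at $x^*$, and its curvature along $u$ is
$$\langle u,\nabla^2\mathcal L(x^*)u\rangle+2\xi\sum_i\langle\nabla G_i(x^*),u\rangle\langle\nabla H_i(x^*),u\rangle.$$

For $u\in\mathcal C$, each product in the sum is nonnegative. Indeed, both factors are nonnegative if $G_i(x^*)=H_i(x^*)=0$, and one factor vanishes otherwise. Where the sum is zero and $u\ne0$, the first term is positive by MPCC-SOSC. By compactness of the unit sphere in $\mathcal C$, SOSC holds for some finite $\xi$. If $B/2$ contains this multiplier, Theorem 1 applies. □

The corollary requires neither a constraint qualification adapted to complementarity constraints nor strict complementarity.

## 7 Conclusions

The freedom in Step 3 of ALGENCAN is enough to remove uniqueness of multipliers, and any assumption on the dual starting point, from the theory of its penalty parameter. With Update W and the relative tolerance of Step 1, and under H2 and H3, it suffices that one multiplier in $B/2$ satisfy SOSC. Among no-gap points this hypothesis is sharp at the level of second derivatives, apart from the margin in the box. The classical update does not have this property, even when QN holds and the quasinormal multiplier is unique.

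The analysis assumes that problem (7) is solved exactly, and it does not assert that the limiting multiplier satisfies SOSC. We have made no numerical experiments. Natural next steps are to tune the radii $\delta_k$ in an implementation and to extend Lemma 2 to nonpolyhedral conic constraints, where Hoffman's lemma is unavailable.
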